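\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{\textbf{Constrained Submodular Maximization via Two Gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many algorithms for constrained submodular maximization begin by approximately solving the multilinear relaxation. Buchbinder and Feldman (2016) showed that a ratio of $0.385$ is achievable for every non-negative submodular function and every solvable down-closed polytope. Their proof combines local search with continuous greedy. Recent proofs, which give better ratios, combine gradient ascent with a linear upper bound on the objective. The simplest of them derives this bound by a double greedy argument over a sorted ground set.

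We give a short, self-contained proof that uses no greedy argument of either kind. It obtains the linear bound from the gradients at two explicit points, and it needs only two properties of the multilinear extension: its values are non-negative and its gradient is non-increasing. The resulting ratio is $2/5-\eps$.
\end{abstract}

\section{Introduction}

Cuts, coverage and entropy all have diminishing returns, so a single algorithm for maximizing submodular functions can serve many problems. The most versatile such algorithms first find a fractional solution and then round it. Rounding is well understood for matroids, knapsacks and their intersections~\cite{CCPV11,CVZ14}. This paper concerns the first step, and asks how little is needed to carry it out with a good ratio.

\subsection{Maximizing the Multilinear Relaxation}

Let $\cN$ be a ground set of $n$ elements. We call $f\colon 2^\cN\to\bR$ \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\cN$. For $x\in[0,1]^\cN$, let $\RSet(x)$ be a random set that includes each element $u$ independently with probability $x_u$. The \emph{multilinear extension} of $f$ is $F(x)=\bE[f(\RSet(x))]$. The \emph{multilinear relaxation} asks to maximize $F$ over a polytope $P\subseteq[0,1]^\cN$, which we take to be non-empty, down-closed and solvable.\footnote{\emph{Down-closed} means that $\zero\le x\le x'\in P$ implies $x\in P$. \emph{Solvable} means that linear functions can be maximized over $P$ in polynomial time.} The benchmark is $f(OPT)$, where $OPT$ is a set of largest value among those whose characteristic vectors lie in $P$.

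For monotone $f$, the Continuous Greedy algorithm of Calinescu et al.~\cite{CCPV11} achieves $1-1/e$. For general non-negative $f$, Chekuri et al.~\cite{CVZ14} obtained $0.325$, Feldman et al.~\cite{FNS11} obtained $1/e$ with Measured Continuous Greedy, and Ene and Nguyen~\cite{EN16} obtained $0.372$. Buchbinder and Feldman then reached $0.385$~\cite{BF16}, which is the result we reprove, and later $0.401$~\cite{BF24}.

The latest progress uses the \emph{upper-linearization} framework of Pedramfar and Aggarwal~\cite{PA24}. In this framework one associates with every $x\in P$ a solution $z\in P$ and a direction $g$ such that
\begin{equation}\label{eq:framework}
	c\cdot F(o)\le F(z)+\ip{g}{o-x}
\end{equation}
for every candidate optimum $o$. Online gradient ascent~\cite{Z03} makes the average of the last term at most a small error, which yields a ratio close to $c$. Aggarwal and Lu~\cite{AL26} proved~\eqref{eq:framework} with $c=4/9$. Aggarwal and Du~\cite{AD26} improved this to $2\sqrt3-3$ by a considerably longer argument. Finally, Chen et al.~\cite{CGLSZ26} characterized the optimal ratio, and approached it using families of linear programs.

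\subsection{Our Contribution}

We give a new proof of the following theorem.

\begin{theorem}\label{thm:main}
Let $f\colon2^\cN\to\bR_{\ge0}$ be submodular, let $P\subseteq[0,1]^\cN$ be a solvable down-closed polytope, and let $\eps,\delta\in(0,2/5)$. A randomized algorithm, running in time polynomial in $n$, $1/\eps$ and $\log(1/\delta)$, finds a vector $x\in P$ that with probability at least $1-\delta$ satisfies $F(x)\ge(2/5-\eps)\cdot f(OPT)$.
\end{theorem}

For $\eps=0.01$ and any $\delta\le0.01$, the value of the output is at least $0.39\cdot f(OPT)$ with probability at least $1-\delta$, and at least $0.386\cdot f(OPT)$ in expectation. Hence, Theorem~\ref{thm:main} contains the main theorem of~\cite{BF16}.

The ratio $2/5$ is below those of~\cite{AD26,AL26,CGLSZ26}, and our contribution is the proof. The original proof in~\cite{BF16} runs a fractional local search, and uses its output to steer a two-phase Measured Continuous Greedy. Its analysis involves the Lov\'asz extension, two differential inequalities and their discretization, and a numerical optimization of the parameters. We need none of these.

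The simplest earlier proof we know, and the closest to ours, is that of Aggarwal and Lu~\cite{AL26}. We keep their overall plan of proving~\eqref{eq:framework} and then running gradient ascent. To prove~\eqref{eq:framework}, they adapt the analysis of double greedy~\cite{BFNS12}. They sort the elements by $x_u(1-x_u)$, and build three chains that lead from $\zero$, $\one$ and $o$ to $z$, one coordinate at a time. They compare the chains at each of the $n$ steps, telescope two of them, and sum the remaining one by parts, using the sorted order. Their direction $g$ is assembled from partial derivatives along $2n$ different segments.

We show that the chains and the order can be dropped altogether. Our direction is a coordinate-wise weighted sum of two gradients. One is taken at the solution $z$, and the other at a lower point $y$. The proof of~\eqref{eq:framework} adds up three inequalities: a tangent inequality at $z$, a tangent inequality at $y$, and a bound on the damage that $y$ and $z$ can do to the optimum. It treats all the elements at once, and contains no induction or telescoping over them. The only calculations are a few identities in one variable, all of which are displayed in Section~\ref{sec:two}.

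The choice of $y$ is inspired by~\cite{BF16}. A coordinate of $y$ vanishes when the corresponding coordinate of $x$ is $1$. Thus, the gradient at $y$ disregards the elements to which $x$ is committed, much as the first phase of the greedy algorithm of~\cite{BF16} disregards the elements of a local optimum. Guiding a search by thinned copies of the current solution is an idea familiar from the non-oblivious local search of Filmus and Ward~\cite{FW14}.

\section{Preliminaries}

We write $\one_S$ for the characteristic vector of a set $S$. The coordinate-wise maximum and product of two vectors are $a\vee b$ and $a\circ b$. Inequalities between vectors are coordinate-wise, and norms are Euclidean. The algorithm accesses $f$ through a value oracle. For a set $S$, let $\Delta(S)$ be the vector of marginal values, $\Delta_u(S)=f(S\cup\{u\})-f(S\setminus\{u\})$. The following standard fact is the only use of submodularity in Section~\ref{sec:two}.

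\begin{observation}\label{obs:gradient}
For all $a,b\in[0,1]^\cN$ we have $\nabla F(a)=\bE[\Delta(\RSet(a))]$, and $a\le b$ implies $\nabla F(a)\ge\nabla F(b)$.
\end{observation}
\begin{proof}
The formula holds because $F$ is affine in each coordinate. When $a\le b$, the random sets can be coupled so that $\RSet(a)\subseteq\RSet(b)$. Submodularity then gives $\Delta(\RSet(a))\ge\Delta(\RSet(b))$.
\end{proof}

It is convenient to subtract a tangent from $F$. For $c\in[0,1]^\cN$, define $F_c(a)=F(a)-\ip{\nabla F(c)}{a}$.

\begin{corollary}\label{cor:tangent}
The function $F_c$ is non-decreasing on the box $\{a:\zero\le a\le c\}$ and non-increasing on the box $\{a:c\le a\le\one\}$. It is concave on every segment whose endpoints satisfy $a\le b$.
\end{corollary}
\begin{proof}
The gradient $\nabla F_c(a)=\nabla F(a)-\nabla F(c)$ is non-negative on the first box and non-positive on the second. Along the segment, the derivative $\ip{\nabla F_c(a+t(b-a))}{b-a}$ is non-increasing in $t$.
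\end{proof}

We normalize the instance in two ways. First, as in~\cite{BF16}, we delete every element $u$ with $\max_{x\in P}x_u<1$, since it cannot appear in $OPT$. By down-closure, the remaining elements satisfy $\one_{\{u\}}\in P$. Moreover, the restricted polytope is solvable: give the deleted elements weight $0$, optimize over $P$, and zero their coordinates.

Second, let $M=\max_{|S|\le1}f(S)$. Then $M\le f(OPT)$, and submodularity and non-negativity give $f(S)\le\sum_{u\in S}f(\{u\})\le nM$ for every non-empty $S$. If $n=0$ or $M=0$, then $\zero$ is an optimal output. Otherwise, we scale $f$ so that $M=n^{-2}$. From now on, therefore,
\begin{equation}\label{eq:scale}
	f(OPT)\ge n^{-2}\qquad\text{and}\qquad 0\le f(S)\le n^{-1}\quad\text{for all }S\subseteq\cN\enspace.
\end{equation}

\section{Main Algorithm}\label{sec:main}

The algorithm is driven by the next theorem, which is the new part of this paper and is proved in Section~\ref{sec:two}. Functions of one variable are applied to vectors coordinate by coordinate.

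\begin{theorem}\label{thm:two}
There are explicit rational functions $y,z,\alpha,\beta\colon[0,1]\to[0,1]$, with $z(r)\le r$ and $\alpha(r)+\beta(r)\le1$, such that for every $x\in[0,1]^\cN$ and $O\subseteq\cN$,
\[
	\tfrac25 f(O)\le F(z(x))+\ip{g(x)}{\one_O-x}\enspace,
\]
where $g(x)=\alpha(x)\circ\nabla F(z(x))+\beta(x)\circ\nabla F(y(x))$.
\end{theorem}

The way from here to Theorem~\ref{thm:main} is known, and we include it for completeness. Algorithm~\ref{alg:main} is the gradient ascent of Zinkevich~\cite{Z03}, with one sample for each of the two gradients. Since $P$ is accessed only through linear optimization, its inner loop replaces the usual projection by Frank--Wolfe steps, as in Garber~\cite{G17}.

\begin{algorithm}[ht]
\caption{\textsf{Two-Gradient Ascent}$(f,P,\eps)$}\label{alg:main}
\DontPrintSemicolon
Let $\eta\gets\eps/(8n^2)$, $T\gets\lceil n/\eta^2\rceil$ and $x\gets\zero$.\;
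\For{$t=1$ \KwTo $T$}{
	Let $x^t\gets x$, and draw fresh sets $Z\sim\RSet(z(x))$ and $Y\sim\RSet(y(x))$.\;
	Let $g^t\gets\alpha(x)\circ\Delta(Z)+\beta(x)\circ\Delta(Y)$ and $w\gets x+\eta g^t$.\;
	\While{some $s\in P$ has $\ip{w-x}{s-x}>\eta^2$}{
		Update $x\gets x+(\eta^2/n)(s-x)$.\;
	}
}
\Return{$z(x^t)$ for a uniformly random $t\in\{1,\dots,T\}$.}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg:main} runs in time polynomial in $n$ and $1/\eps$. Its output lies in $P$ and has expected value at least $(2/5-\eps/4)\cdot f(OPT)$.
\end{lemma}
\begin{proof}
The vector $x$ stays in $P$ by convexity, so the output is in $P$ because $\zero\le z(x^t)\le x^t$. By~\eqref{eq:scale}, the coordinates of $g^t$ lie in $[-1/n,1/n]$, and hence $\|g^t\|\le1$. The inner loop therefore starts with $\|w-x\|^2\le\eta^2$. Each of its updates decreases $\|w-x\|^2$ by
\[
	\frac{2\eta^2}{n}\ip{w-x}{s-x}-\frac{\eta^4}{n^2}\|s-x\|^2\ge\frac{\eta^4}{n}\enspace,
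\]
so it makes at most $T$ updates. Testing its condition takes one linear optimization over $P$. This proves the time bound.

Let $o=\one_{OPT}$, and let $x^{T+1}$ be the final value of $x$. When the inner loop of round $t$ stops, we have $\ip{w-x^{t+1}}{o-x^{t+1}}\le\eta^2$. Consequently,
\[
	\|x^{t+1}-o\|^2\le\|w-o\|^2+2\eta^2\le\|x^t-o\|^2-2\eta\ip{g^t}{o-x^t}+3\eta^2\enspace.
\]
Summing over the rounds and using $\|x^1-o\|^2\le n$, we get
\[
	\frac1T\sum_{t=1}^T\ip{g^t}{o-x^t}\le\frac{n}{2\eta T}+\frac{3\eta}{2}\le2\eta\le\frac\eps4\cdot f(OPT)\enspace.
\]
Observation~\ref{obs:gradient} gives $\bE[g^t\mid x^t]=g(x^t)$. Thus, Theorem~\ref{thm:two} yields
\[
	\frac1T\sum_{t=1}^T\bE[F(z(x^t))]\ge\frac25f(OPT)-\frac1T\sum_{t=1}^T\bE[\ip{g^t}{o-x^t}]\ge\Big(\frac25-\frac\eps4\Big)\cdot f(OPT)\enspace.\qedhere
\]
\end{proof}

This already gives the ratio $0.385$ in expectation, which is the form proved in~\cite{BF16}. Repetition gives the guarantee with high probability.

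\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:scale}, no output has value above $n\cdot f(OPT)$. Lemma~\ref{lem:ascent} therefore implies that one run has value at least $(2/5-\eps/2)\cdot f(OPT)$ with probability at least $\eps/(4n)$. Among $k=\lceil(4n/\eps)\ln(2/\delta)\rceil$ independent runs, some run is this good except with probability at most $\delta/2$. Estimate $F$ at each output by averaging $O(n^2\eps^{-2}\log(k/\delta))$ samples. By Hoeffding's inequality and~\eqref{eq:scale}, all the errors are at most $\eps/(4n^2)\le(\eps/4)\cdot f(OPT)$, except with probability at most $\delta/2$. When neither failure occurs, the output with the largest estimate has value at least $(2/5-\eps)\cdot f(OPT)$.
\end{proof}

\section{The Two-Gradient Inequality}\label{sec:two}

We now prove Theorem~\ref{thm:two}. Besides $y$ and $z$, the proof uses an intermediate function $q$. For $r\in[0,1]$, define
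\begin{equation}\label{eq:points}
	y=\tfrac23\,r(1-r)\enspace,\qquad q=\tfrac25\,r(2-r)\enspace,\qquad z=\frac{r+3rq+3(1-r)y}{3+r}\enspace,
\end{equation}
and let the weights be
\[
	\alpha=\tfrac14(1-z)+\tfrac34(q-y)\enspace,\qquad\beta=\tfrac3{10}(1-r)\enspace.
\]
Here $y$ is a parabola vanishing at $0$ and $1$. Given $y$, the functions $q$ and $z$ are determined by the requirement that the linear terms in the proof below be multiples of $\one_O-x$ in every coordinate.

\begin{observation}\label{obs:scalar}
For every $r\in[0,1]$ we have $0\le y\le q\le z\le r$, $\;q\le2/5$ and $5z+6y\le3$.
\end{observation}
\begin{proof}
Clearly $y\ge0$, $\;q-y=\frac2{15}r(1+2r)$ and $2-5q=2(1-r)^2$. Substituting $y$ and $q$ into~\eqref{eq:points} gives $z=r(15-8r+4r^2)/(15+5r)$, and hence
\[
	z-q=\frac{3r\,(r^2+(1-r)^2)}{15+5r}\enspace,\qquad
	r-z=\frac{r^2(13-4r)}{15+5r}\enspace,\qquad
	3-5z-6y=\frac{(3-4r)^2}{3+r}\enspace.
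\]
All these expressions are non-negative.
\end{proof}

In particular, $0\le\alpha\le11/20$ and $0\le\beta\le3/10$, so only the inequality of Theorem~\ref{thm:two} is left to prove. Fix $x$ and $O$, and let $o=\one_O$. For the rest of the section, $y,q,z,\alpha,\beta$ denote the vectors $y(x),q(x),z(x),\alpha(x),\beta(x)$.

The next lemma says that $y$ and $z$ cannot both do much damage to $O$. It is a special case of a sampling lemma of Buchbinder et al.~\cite[Lemma~2.2]{BFNS14}, and it also has a short direct proof.

\begin{lemma}\label{lem:damage}
$8f(O)\le5F(z\vee o)+6F(y\vee o)$.
\end{lemma}
\begin{proof}
Obtain $\bar y$ and $\bar z$ from $y$ and $z$ by zeroing the coordinates of $O$, and let $d=(5\bar z+6\bar y)/3$. Observation~\ref{obs:scalar} gives $\zero\le\bar y\le\bar z\le d\le\one-o$. For $t\in[0,1]$, let $\phi(t)=5F(o+t\bar z)+6F(o+t\bar y)-3F(o+td)$. By Observation~\ref{obs:gradient},
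\[
	\phi'(t)=5\ip{\nabla F(o+t\bar z)-\nabla F(o+td)}{\bar z}+6\ip{\nabla F(o+t\bar y)-\nabla F(o+td)}{\bar y}\ge0\enspace.
\]
Hence $8f(O)=\phi(0)\le\phi(1)$, and the lemma follows because $F(o+d)\ge0$.
\end{proof}

It remains to bound $F(z\vee o)$ and $F(y\vee o)$ from above, using the tangents at $z$ and at $y$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $v$ agree with $q$ on $O$ and with $y$ outside $O$, and let $m=\frac25(y\vee o)+\frac35y$. Observation~\ref{obs:scalar} gives $v\le z$ and $y\le v\le m$. Thus, by Corollary~\ref{cor:tangent},
\begin{gather*}
	F_z(z\vee o)+3F_z(v)\le4F_z(z)\enspace,\\
	2F_y(y\vee o)+3F_y(\zero)\le2F_y(y\vee o)+3F_y(y)\le5F_y(m)\le5F_y(v)\enspace.
\end{gather*}
The middle step of the second line is concavity on the segment from $y$ to $y\vee o$, and the other steps are monotonicity. Expanding $F_z$ and $F_y$ and dropping $F(\zero)\ge0$, we get
\begin{align}
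	F(z\vee o)+3F(v)&\le4F(z)+\ip{\nabla F(z)}{(z\vee o)+3v-4z}\enspace,\label{eq:upper}\\
	2F(y\vee o)&\le5F(v)+\ip{\nabla F(y)}{2(y\vee o)-5v}\enspace.\label{eq:lower}
\end{align}

We now compute the two vectors that multiply the gradients. The definition of $z$ can be rewritten as $3(z_u-y_u)=4\alpha_ux_u$. Therefore,
\[
	((z\vee o)+3v-4z)_u=
	\begin{cases}
		-3(z_u-y_u)=4\alpha_u(0-x_u)&\text{if }u\notin O\enspace,\\
		4\alpha_u-3(z_u-y_u)=4\alpha_u(1-x_u)&\text{if }u\in O\enspace.
	\end{cases}
\]
Similarly, the definitions of $y$ and $q$ give
\[
	(2(y\vee o)-5v)_u=
	\begin{cases}
		-3y_u=2(1-x_u)(0-x_u)&\text{if }u\notin O\enspace,\\
		2-5q_u=2(1-x_u)(1-x_u)&\text{if }u\in O\enspace.
	\end{cases}
\]
The two vectors are thus $4\alpha\circ(o-x)$ and $\frac{20}{3}\beta\circ(o-x)$. Adding $5$ times~\eqref{eq:upper} to $3$ times~\eqref{eq:lower} cancels $F(v)$, and Lemma~\ref{lem:damage} then gives
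\[
	8f(O)\le5F(z\vee o)+6F(y\vee o)\le20F(z)+20\ip{g(x)}{o-x}\enspace.
\]
Dividing by $20$ proves the theorem.
\end{proof}

\end{document}
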